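# Purify-and-Swap Is Asymptotically Capacity-Optimal for a Quantum Switch with Markovian Pauli Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum switch can purify entanglement before swapping, after swapping, or both. Panigrahy, Vasantam, Towsley and Tassiulas found the capacity regions of the first two architectures and observed numerically that purify-and-swap (PS) is better. We determine the capacity region over all adaptive interleavings of swaps and single-output, error-detecting stabilizer purification steps. We assume noiseless gates, heralded swap failures, and memories that hold a pair unchanged for $M$ slots. For Markovian Pauli link noise, which includes Werner and binary states, we prove that no such architecture exceeds an explicit polytope. With $\alpha$ generation attempts per link and slot, PS attains this polytope up to a factor $1-O(1/\sqrt{\alpha M})$, and exactly when $M=\infty$. This holds in every network with fixed routes and swap orders. For a switch with one-slot memories and finitely many nondegenerate protocols, PS is within a factor $1-O(1/\alpha)$ of the best architecture, and this order is tight. Conversely, for every non-Markovian link state of fidelity above $1/2$ that stays entangled after a swap, there are a purification step and a fidelity threshold for which PS has zero capacity and swap-and-purify does not.

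**Keywords:** Quantum Switch; Capacity Region; Entanglement Purification; Correlation Inequalities

## I. Introduction

Applications of a quantum network need entangled pairs whose fidelity exceeds a threshold. A quantum switch builds such pairs from noisy link-level pairs. Swapping joins two links, and purification trades several pairs for a better one. The request rates that the switch can sustain form its *capacity region*, which depends on how these two operations are ordered.

Without a fidelity constraint, the capacity region has been studied under several models of memory [2]–[5]. Panigrahy et al. [1] added noise and purification. For a given protocol and one-slot memories, they characterized the regions of the purify-and-swap (PS) and swap-and-purify (SP) architectures and gave a max-weight policy for each. Their comparison of the two regions is numerical. They left open both the purify-swap-purify architecture and the extension to networks with predefined routes.

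The closest later result on ordering is due to Jia and Chen [6]. For Werner states and the BBPSSW step on one path, they show that PS is optimal in fidelity and one-shot success probability if link fidelities are at least $0.7$ and swaps succeed with probability at most $0.818$. Lavi et al. [7] note that the single-path question is unresolved outside this range, and show that purifying across different routes can beat PS. Mandilara et al. [8] optimize the order on a chain by dynamic programming. They prove that appending a post-swap round lowers the throughput of a given solution, which does not exclude reaching the threshold more cheaply with such rounds. Optimization over flows and trees of operations appears in [9], [10].

### A. Contributions

We assume noiseless gates and use the stabilizer steps and memory model of Section II.

- We extend the capacity theorems of [1] to all adaptive architectures (Theorem 1). This step is routine and provides the benchmark.
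- For Markovian Pauli noise, fixed routes and fixed swap orders, we show that one polytope bounds every architecture and that PS attains it asymptotically (Theorem 2). No restriction on link fidelities or swap probabilities is needed. In this model, this answers both questions of [1] to first order.
- For a switch with one-slot memories and a finite nondegenerate set of protocols, we show that PS loses only $O(1)$ pairs per slot out of $\Theta(\alpha)$ (Theorem 3). We also prove the inclusion observed in [1] for identical links and large $\alpha$, and show that it can fail for small $\alpha$.
- We show that the Markovian assumption is necessary for identical links whose swapped pairs are entangled (Theorem 4).

The main tool is the Griffiths–Kelly–Sherman inequality for ferromagnets [11], [12], which has been applied before to classical and quantum codes [13], [14]. We use it to move every purification step down to the links.

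Section II gives the model and Section III the results. Section IV proves the comparison between protocols, Section V gives examples, and Section VI lists open problems. The remaining proofs are in the Appendix.

## II. Technical Preliminaries

### A. Quantum Background

**Bell-Diagonal Pairs:** A Bell-diagonal pair is an EPR pair with a random Pauli error in $V=\mathbb F_2^2$. If the error has law $\mu$, the fidelity is $\mu(0)$.

**Entanglement Swapping:** A successful swap adds the errors of its two inputs. Failure is heralded, is independent of the errors, and destroys both inputs.

**Purification Steps:** A *step* takes $\kappa\ge2$ pairs shared by the same two nodes. The nodes apply a bilocal Clifford circuit, measure $\kappa-1$ pairs, and keep the last pair if and only if their outcomes agree. We identify a step with its two linear maps [15],
$$s:V^\kappa\to\mathbb F_2^{\kappa-1},\qquad o:V^\kappa\to V.$$
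It succeeds when the syndrome $s$ is zero, and the output error is then $o$. DEJMPS [16] and pumping based on it [17] consist of such steps. A *library* is any set of steps. BBPSSW [18] also uses twirling and is treated in Corollary 1 and Remark 1.

**Markovian Noise:** We call $\mu$ *Markovian* if it is the law of $\xi_XX+\xi_YY+\xi_ZZ$. Here $X,Y,Z$ are the nonzero elements of $V$, and the $\xi_P$ are independent bits with $\Pr[\xi_P=1]<1/2$. This is the noise generated by a Pauli Lindbladian. When $\mu(0)>1/2$, it is equivalent to
$$\mu(0)\mu(P)\ge\mu(P')\mu(P'')\quad\text{whenever }\{P,P',P''\}=\{X,Y,Z\}.\tag{1}$$

To check this known equivalence, let $u_P=2\mu(0)+2\mu(P)-1>0$ be the Fourier coefficients of $\mu$, and let $\theta_P=1-2\Pr[\xi_P=1]$. The equations $u_P=\theta_{P'}\theta_{P''}$ give $\theta_P^2=u_{P'}u_{P''}/u_P$. The requirement $\theta_P\le1$ is (1), because
$$u_P-u_{P'}u_{P''}=4[\mu(0)\mu(P)-\mu(P')\mu(P'')].$$
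The Werner and binary states used in [1] satisfy (1).

### B. System Model

**Links and Requests:** There are finitely many links $e$ and user pairs $d$. In each slot, link $e$ independently produces a $\mathrm{Bin}(\alpha,p_e)$ number of *raw* pairs, with $p_e>0$. Their errors are independent with law $\mu_e$, where $\mu_e(0)>0$. Requests $A_d(n)$ arrive independently of the links. They are i.i.d. over slots, with mean $\lambda_d$ and finite variance, and require fidelity at least $F_d^{th}$.

**Routes:** Each user pair has a fixed path and a fixed *swap order*, that is, a binary bracketing of the path into segments. A swap has a positive success probability determined by the two segments it joins. In a switch, users $i$ and $j$ use links $i$ and $j$. There is then only one swap order, and the success probability is $q_{ij}$.

**Memory:** A raw pair created in slot $n$, and anything made from it, suffers no storage noise and is lost at the end of slot $n+M-1$. The model of [1] is the switch with $M=1$. We also allow $M=\infty$.

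**Recipes:** A *recipe* is a finite rooted tree whose leaves are raw pairs. Each internal node is either a swap prescribed by the swap order or a step applied to pairs on the same segment. We identify a node with its subtree. Let $F(\tau)$ be the output fidelity of a recipe $\tau$, and let $r(\tau)$ be the success probability of its root operation once the inputs are available. The *cost* of $\tau$ on link $e$ is
$$c_e(\tau)=\sum_{\text{leaves }f\text{ on }e}\ \prod_{v\text{ above }f}\frac1{r(v)}.\tag{2}$$
This is the mean number of raw pairs of $e$ used per output when failed operations are retried with fresh inputs.

**Architectures:** An *architecture* $\mathcal R$ assigns to each user pair $d$ a nonempty, possibly infinite, set $\mathcal R_d$ of recipes that span its route and have fidelity at least $F_d^{th}$. A recipe is *PS* if no step lies above a swap, and *SP* if no swap lies above a step. The largest architecture over a library contains every recipe that meets its threshold, including purify-swap-purify and multi-hop nested purification.

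**Scheduling:** A policy may attempt the root operation of any subtree of a recipe in $\mathcal R$ whenever it holds the inputs. Its choices may depend on all earlier outcomes and on private coins. If it offers $D_d(n)$ finished pairs in slot $n$, then
$$Q_d(n+1)=(Q_d(n)-D_d(n))^++A_d(n).$$
Given the history, the stored pairs are independent, with laws determined by their recipes. Hence every attempt of $\tau$ succeeds with conditional probability $r(\tau)$.

## III. Capacity Region Computation: Main Results

**Definition 1.** A policy is *stable* if $\limsup_n n^{-1}\sum_{t<n}\mathbb E\|\boldsymbol Q(t)\|_1<\infty$. The *capacity region* $\Lambda_M(\mathcal R)$ is the closure of the set of rates $\boldsymbol\lambda$ that admit a stable policy.

Throughout, constants $C$ may depend on the network, the noise and the architecture, but not on $\alpha$ or $M$.

### A. Arbitrary Architectures

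Let $P(\boldsymbol a)$ be the probability that a slot produces the vector $\boldsymbol a$ of raw pairs. Let $\mathcal S(\boldsymbol a)$ be the set of deterministic adaptive strategies for one slot that start from $\boldsymbol a$. This set is finite, since each operation reduces the number of pairs and only finitely many operations are available. Write $\boldsymbol h(\pi)$ for the mean vector of pairs offered by strategy $\pi$.

**Theorem 1.** *For any Bell-diagonal noise and any architecture,*
$$\Lambda_1(\mathcal R)=\sum_{\boldsymbol a}P(\boldsymbol a)\,\mathrm{conv}\{\boldsymbol h(\pi):\pi\in\mathcal S(\boldsymbol a)\}.$$
*The policy that maximizes $\boldsymbol Q(n)\cdot\boldsymbol h(\pi)$ in each slot is stable on $(1-\epsilon)\Lambda_1(\mathcal R)$ for every $\epsilon\in(0,1)$.*

Restricting $\mathcal S(\boldsymbol a)$ to the two families of strategies in [1] gives their regions $\Lambda^{PS}$ and $\Lambda^{SP}$. The formula does not reveal which strategies matter, and the next results do.

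### B. Optimality of the PS Architecture

**Definition 2.** For a link $e$ spanned by $\tau$, the *projection* $\tau|e$ is the following single-link recipe. A leaf projects to itself. A step projects to the same step applied to the projections of its children. A swap projects to the projection of its child that contains $e$.

The *flattening* $\tau^\flat$ is the PS recipe that builds each $\tau|e$ and then swaps the results in the prescribed order. We write $\mathcal R_d^\flat=\{\tau^\flat:\tau\in\mathcal R_d\}$.

Let $\Lambda^*$ be the set of $\boldsymbol\lambda\ge0$ for which some finitely supported $x\ge0$ satisfies
$$\lambda_d\le\sum_{\tau\in\mathcal R_d^\flat}x_\tau\quad\forall d,\qquad \sum_d\sum_{\tau\in\mathcal R_d^\flat}c_e(\tau)x_\tau\le p_e\quad\forall e.\tag{3}$$

**Theorem 2.** *Suppose that all links are Markovian, and let $\mathcal R$ be any architecture. Then every recipe of $\mathcal R^\flat$ meets its threshold, and $\Lambda^*$ is a polytope generated by a finite subset $\mathcal R^0$ of $\mathcal R^\flat$. For all $\alpha$ and $M$,*
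$$\Big(1-\frac C{\sqrt{\alpha M}}\Big)^{+}\alpha\Lambda^*\ \subseteq\ \Lambda_M(\mathcal R^\flat)\ \subseteq\ \Lambda_M(\mathcal R\cup\mathcal R^\flat)\ \subseteq\ \alpha\Lambda^*.$$
*In particular, $\Lambda_\infty(\mathcal R\cup\mathcal R^\flat)=\Lambda_\infty(\mathcal R^\flat)=\alpha\Lambda^*$.*

If $\mathcal R$ is the largest architecture over a library, then $\mathcal R^\flat$ is exactly its set of PS recipes. So purification after a swap adds nothing to the capacity region at first order. The following policy achieves the lower bound without knowing $\boldsymbol\lambda$.

**Definition 3 (LP-PS).** Divide time into frames of $M<\infty$ slots. At the start of a frame, choose $x$ supported on $\mathcal R^0$ to maximize $\sum_dQ_d\sum_{\tau\in\mathcal R_d^0}x_\tau$ under the link constraints in (3). In the last slot, let $a_e$ be the number of raw pairs collected on link $e$. Give $\lfloor a_ex_\tau c_e(\tau)/p_e\rfloor$ of them to recipe $\tau$, and build copies of $\tau$ one at a time until one of its shares runs out.

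This linear program has one constraint per link and does not depend on $\alpha$. By contrast, the regions in [1] are sums over the $(\alpha+1)^K$ link states of a $K$-user switch.

### C. The Switch with One-Slot Memories

For $M=1$, the gap of order $\sqrt\alpha$ to the polytope is real. Two links with $p_e=1/2$ and no purification have capacity $q\,\mathbb E\min(a_1,a_2)=q\alpha/2-\Theta(\sqrt\alpha)$. One might expect interleaving to recover part of such a gap. The next theorem shows that it recovers only a constant.

**Theorem 3.** *Consider a switch with Markovian links and a finite architecture $\mathcal R$. Assume that $\mathcal R$ is nondegenerate, meaning that every step in $\mathcal R^\flat$ has success probability below one. Then*
$$(1-C/\alpha)^+\,\Lambda_1(\mathcal R\cup\mathcal R^\flat)\subseteq\Lambda_1(\mathcal R^\flat).$$
*There are instances in which $C/\alpha$ cannot be replaced by $o(1/\alpha)$.*

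We can also prove the inclusion observed in [1].

**Corollary 1.** *Consider a switch with a common threshold and a common Markovian link state of fidelity above $1/2$. Fix symmetric DEJMPS, DEJMPS pumping, or, for Werner links, symmetric BBPSSW. Let PS and SP each use the fewest rounds for which the delivered pair meets the threshold. Suppose that SP needs a finite number $L\ge1$ of rounds, and that the first round can fail on raw pairs. Then there is $\gamma>0$ such that $\Lambda^{SP}\subseteq(1-\gamma)\Lambda^{PS}$ for all large $\alpha$.*

### D. Necessity of Markovian Noise

**Theorem 4.** *Consider a two-user switch whose links have the same law $\mu$. Assume $\mu(0)>1/2$ and $\sum_{v\in V}\mu(v)^2>1/2$, so that a swapped pair is entangled. If $\mu$ is not Markovian, there are a one-step library and a threshold that some SP recipe meets and no PS recipe meets.*

Among these link states, (1) is therefore necessary and sufficient for PS to be asymptotically optimal for every library and threshold.

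## IV. Properties of Nested Purification Protocols

A step applied after a swap checks that the sum of the link syndromes vanishes. Its flattening checks that each summand vanishes. We show that the extra checks can only help.

### A. A Correlation Inequality

Let $\xi\in\mathbb F_2^N$ have independent coordinates with $\Pr[\xi_k=1]<1/2$. For a subspace $W$ and a linear functional $\ell$, put
$$\langle\ell\rangle_W=\mathbb E[(-1)^{\ell(\xi)}\mid\xi\in W].$$
The next lemma is a form of the Griffiths–Kelly–Sherman inequality [11]. We include Ginibre's proof [12].

**Lemma 1.** *If $W'\subseteq W$ are subspaces, then $0<\langle\ell\rangle_W\le\langle\ell\rangle_{W'}$.*

*Proof.* The law of $\xi$ given $W$ is proportional to
$$f(\xi)=\prod_k\big(1+\theta_k(-1)^{m_k(\xi)}\big),\qquad 0\le\theta_k\le1.$$
The $m_k$ are the coordinates together with defining equations of $W$, the latter having $\theta_k=1$. Let $m$ be any linear functional. Writing two independent samples as $\xi$ and $\xi+\zeta$ shows that $\langle\ell+m\rangle_W-\langle\ell\rangle_W\langle m\rangle_W$ is a positive multiple of
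$$\sum_\zeta\big(1-(-1)^{m(\zeta)}\big)\sum_\xi f(\xi)f(\xi+\zeta)(-1)^{(\ell+m)(\xi)}.$$
For fixed $\zeta$, the $k$th factor of $f(\xi)f(\xi+\zeta)$ is either $1-\theta_k^2$ or $1+\theta_k^2+2\theta_k(-1)^{m_k(\xi)}$. The inner summand is thus a nonnegative combination of characters, so its sum over $\xi$ is nonnegative. Hence
$$\langle\ell\rangle_{W\cap\ker m}=\frac{\langle\ell\rangle_W+\langle\ell+m\rangle_W}{1+\langle m\rangle_W}\ge\langle\ell\rangle_W.$$
Iterating gives monotonicity. Positivity follows by comparison with $W=\mathbb F_2^N$, where $\langle\ell\rangle$ is a product of positive numbers. ∎

### B. Flattening Improves Fidelity and Cost

**Lemma 2.** *Suppose that all links are Markovian, and let $\tau$ be a recipe.*

1. *$F(\tau)\le F(\tau^\flat)$.*
2. *For every step node $v$ and every link $e$ it spans, $r(v)\le r(v|e)$. This is strict if $r(v|e')<1$ for another link $e'$ spanned by $v$.*
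3. *$c_e(\tau^\flat)\le c_e(\tau)$ for every $e$. This is strict if some inequality in part 2 is strict for $e$.*

*Proof.* Let $\xi$ collect the three noise bits of every leaf. The leaves of $\tau$ on link $e$ correspond bijectively to the leaves of $\tau|e$, and we use the same bits for both. Propagate the errors through the trees, ignoring failures. This defines linear functions of $\xi$: an output error $o_v$ at every node and a syndrome $s_v$ at every step node. Steps are linear and swaps add errors, so induction gives
$$o_v=\sum_eo_{v|e},\qquad s_v=\sum_es_{v|e}.\tag{4}$$
The sums are over the links spanned by $v$, and term $e$ depends only on the bits of link $e$.

Fix a step node $v$. Let $W$ be the subspace on which $s_u=0$ for all step nodes $u$ strictly below $v$. Let $W'$ be the subspace on which $s_{u|e}=0$ for all these $u$ and all links $e$ they span. By (4), $W'\subseteq W$. Conditioning on $W$ gives the law of the inputs of $v$. Conditioning on $W'$ leaves the links independent and gives, on link $e$, the law of the inputs of $v|e$.

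For a functional $\ell$ on the syndrome space, put $g_e(\ell)=\langle\ell\circ s_{v|e}\rangle_{W'}\in(0,1]$. The indicator of $s=0$ is the average of $(-1)^{\ell(s)}$ over $\ell$. By Lemma 1 and (4),
$$r(v)=\operatorname{avg}_\ell\langle\ell\circ s_v\rangle_W\le\operatorname{avg}_\ell\prod_{e'}g_{e'}(\ell)\le\operatorname{avg}_\ell g_e(\ell)=r(v|e).$$
If $r(v|e')<1$ for some $e'\ne e$, then $g_{e'}(\ell)<1$ for some $\ell$, and the last inequality is strict. This proves part 2.

For part 1, define $W$ and $W'$ using all step nodes of $\tau$. Averaging over the four functionals on $V$ gives
$$F(\tau)=\operatorname{avg}_\ell\langle\ell\circ o_\tau\rangle_W\le\operatorname{avg}_\ell\Big\langle\ell\circ\sum_eo_{\tau|e}\Big\rangle_{W'}=F(\tau^\flat).$$

For part 3, compare (2) leaf by leaf. In both trees, a leaf on $e$ has exactly one swap ancestor for each segment that strictly contains $e$, so the swap factors agree. Each step ancestor $v$ in $\tau$ corresponds to the step ancestor $v|e$ in $\tau^\flat$. Now apply part 2. ∎

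**Remark 1 (Twirling).** The proof also allows single-pair Clifford rotations, viewed as steps with $\kappa=1$. A twirl is a random rotation. A recipe with twirls is a mixture of recipes without them, with the same average fidelity and cost.

To see this by induction, suppose the inputs and rotations at a node are in configuration $k$ with probability $w_k$, with total input cost $c_k$ and success probability $r_k$. The outputs then have weights $w_kr_k/\bar r$, where $\bar r=\sum_kw_kr_k$. Their average cost is $\sum_k(w_kr_k/\bar r)(c_k/r_k)=\sum_kw_kc_k/\bar r$, which is the cost of the twirled recipe.

Thus, on Markovian links, every twirled recipe is dominated in average fidelity and cost by a mixture of PS recipes. This is consistent with the example favoring SP in [6, Remark 2], where PS twirls its purified links independently before the swap.

## V. Numerical Examples

**The parameters of [1]:** Take three users, Werner links of fidelity $0.9$, $p_i=q_{ij}=0.9$, $F^{th}=0.85$ and $\lambda_{23}=0$. Both architectures of [1] need one DEJMPS round. The table gives the limiting value of $(\lambda_{12}+\lambda_{13})/\alpha$ for three recipes.

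| Recipe | $q\,c_e$ on link 1 | $q\,c_e$ on the other link | Rate$/\alpha$ |
|---|---|---|---|
| SP, one round | 2.557 | 2.557 | 0.317 |
| PS, one round on each link | 2.284 | 2.284 | 0.355 |
| PS, link 1 raw, two pumping rounds on the other | 1 | 3.767 | 0.430 |

The last recipe checks bit errors and then phase errors, and delivers fidelity $0.862$. So the region of [1] can be enlarged by purifying the links unequally, a choice that (3) includes.

**A small switch on which SP wins:** Take two users, bit-flip probability $0.01$ on each link, $q=3/4$ and $F^{th}=0.999$. Both architectures need one two-to-one parity check. It succeeds with probability $r=0.9802$ on raw pairs and $r'=0.96118\ldots$ on swapped pairs.

Let $\alpha=3$ and $p_1=p_2=1$. At least two of three swaps succeed with probability $27/32$, so SP has capacity $27r'/32>0.81$. PS has capacity $qr^2<0.73$. Hence Corollary 1 does not hold for all $\alpha$.

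## VI. Conclusion and Open Problems

With Markovian Pauli link noise, noiseless gates, and fixed routes and swap orders, link-level purification attains the capacity region of all interleavings of our stabilizer steps to first order. Our results do not cover gate noise, gradual memory decay, steps with several outputs, or steps that correct nonzero syndromes. Noisy swaps in particular cap the fidelity of PS, so the answer there should be different. It is also open whether the $O(1/\alpha)$ bound extends to longer routes or to infinite architectures.

## Appendix

### A. Proof of Theorem 1

We use two standard facts, as in [1], [19].

*Necessity.* Stability implies $\liminf_n\mathbb E\|\boldsymbol Q(n)\|_1/n=0$. Also, $\boldsymbol Q(n)\ge\sum_{t<n}(\boldsymbol A(t)-\boldsymbol D(t))$. So $\boldsymbol\lambda$ belongs to any closed, downward-closed subset of the orthant that contains all the vectors $n^{-1}\sum_{t<n}\mathbb E\boldsymbol D(t)$.

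*Sufficiency.* Suppose that in each frame of $M$ slots, with initial backlog $\boldsymbol Q$, a policy offers a bounded total $\boldsymbol D$ satisfying
$$\mathbb E[\boldsymbol Q\cdot\boldsymbol D\mid\text{past}]\ge M\max_{\boldsymbol h\in H}\boldsymbol Q\cdot\boldsymbol h.$$
The next backlog is at most $(\boldsymbol Q-\boldsymbol D)^+$ plus the arrivals of the frame. For $\boldsymbol\lambda\in(1-\epsilon)H$, the drift of $\|\boldsymbol Q\|_2^2$ is therefore at most $B-2\epsilon M\,\boldsymbol Q\cdot\boldsymbol\lambda$, with $B$ finite. Summing over frames bounds the time average of $\mathbb EQ_d$ whenever $\lambda_d>0$. The other queues never grow, so the policy is stable.

Now let $H$ be the set in Theorem 1. It is compact and convex, and it is downward closed because a strategy may withhold pairs. For $M=1$, every policy has $\mathbb E\boldsymbol D(t)\in H$. The stated policy attains the maximum over $H$ in every slot. The two facts give the theorem. ∎

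### B. Proof of Theorem 2

Flattened recipes meet their thresholds by Lemma 2.

*The region is a polytope.* For a PS recipe $\tau$, the cost $c_e(\tau)$ is determined by the user pair and $\tau|e$, and it is at least the number of leaves of $\tau|e$. Since $\kappa\ge2$, there are finitely many single-link recipes with a given number of leaves. So $c_e$ takes only finitely many values below any bound.

By Dickson's lemma (every subset of $\mathbb N^k$ has finitely many minimal elements), the cost vectors of $\mathcal R_d^\flat$ have finitely many minimal elements, and every cost vector lies above one of them. Choose one recipe for each minimal vector to form $\mathcal R^0$. Restricting (3) to $\mathcal R^0$ does not change $\Lambda^*$. Also, $\delta\boldsymbol1\in\Lambda^*$ for some $\delta>0$.

*Upper bound.* Fix a policy for $\mathcal R\cup\mathcal R^\flat$. Let $\Phi_e$ be the total cost on link $e$ of all pairs currently stored or already offered. By (2), an attempt of $\tau$ removes inputs of total cost $r(\tau)c_e(\tau)$. With probability $r(\tau)$ it adds an output of cost $c_e(\tau)$. So it preserves $\Phi_e$ in conditional expectation. Losing pairs decreases $\Phi_e$, and generation adds $\alpha p_e$ per slot in expectation.

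The number of operations in $n$ slots is bounded. Hence the finitely supported vector
$$x_\tau=\frac1{n\alpha}\,\mathbb E[\text{number of copies of }\tau\text{ offered in the first }n\text{ slots}]$$
satisfies $\sum_\tau c_e(\tau)x_\tau\le p_e$. By Lemma 2, this remains true when the weight of each $\tau$ is moved to $\tau^\flat$. The mean service per slot thus lies in $\alpha\Lambda^*$, and necessity applies.

*Lower bound.* Consider one frame of LP-PS and put $N=\alpha M$. Fix $\tau\in\mathcal R^0$ and let $k=\lfloor Nx_\tau\rfloor\le N$. To build a copy of $\tau$, we build its children recursively, attempt the root, and restart on failure. With unlimited supply, one copy uses $X_e\ge1$ raw pairs of each link $e$ on its route. By induction on the tree, $X_e$ has mean $c_e(\tau)$ and finite variance.

Let $S_e$ be the consumption of $k$ independent copies. The share of $\tau$ is $b_e=\lfloor f_ea_e\rfloor$, where $f_e=x_\tau c_e(\tau)/p_e\le1$ and $a_e\sim\mathrm{Bin}(N,p_e)$. Omitting the last $j$ copies lowers every $S_e$ by at least $j$. So at least $k-\sum_e(S_e-b_e)^+$ copies are completed. Since $\mathbb ES_e\le f_e\mathbb Ea_e$,
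$$\mathbb E(S_e-b_e)^+\le1+\sqrt{k\operatorname{Var}X_e}+\sqrt{\operatorname{Var}a_e}\le C\sqrt N.$$

Put $g(\boldsymbol Q)=\max_{\boldsymbol\lambda\in\Lambda^*}\boldsymbol Q\cdot\boldsymbol\lambda\ge\delta\|\boldsymbol Q\|_1$. Summing over the finite set $\mathcal R^0$ gives
$$\mathbb E[\boldsymbol Q\cdot\boldsymbol D\mid\text{past}]\ge Ng(\boldsymbol Q)-C\sqrt N\|\boldsymbol Q\|_1\ge N\Big(1-\frac C{\delta\sqrt N}\Big)g(\boldsymbol Q).$$
Sufficiency gives the first inclusion. For $M=\infty$, use arbitrarily long frames and take the closure. ∎

### C. Proof of Theorem 3

Fix a one-slot strategy for $\mathcal R\cup\mathcal R^\flat$, possibly randomized. We construct a strategy for $\mathcal R^\flat$ whose mean service is smaller by at most a constant for each user pair. We use the fact that a random walk with bounded i.i.d. increments of negative mean has a supremum of finite mean, which follows from Hoeffding's inequality.

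Let $\mathcal T$ be the finite set of subtrees that span two links. A member of $\mathcal T$ is a *swap type* if its root is a swap, and a *mixed type* otherwise. By nondegeneracy and Lemma 2, there is $\epsilon>0$ such that
$$(1+\epsilon)^2r(v)<r(v|e)\tag{5}$$
for every mixed type $v$ and both of its links $e$. Put $\rho(v)=(1+\epsilon)r(v)$ for $v\in\mathcal T$.

*Step 1: simulate the strategy.* Run the given strategy and perform its link-level steps. When it calls for a swap of type $\sigma$, set the two inputs aside as a *couple* of type $\sigma$ and draw the outcome with a private coin. Draw the outcomes of end-to-end steps with private coins too. The simulated record has the law of the original run, and the couples remain untouched.

Let $N_v$, $S_v$ and $D_v$ count the simulated attempts, successes and deliveries of $v\in\mathcal T$. Let $m(u,v)$ be the number of children of the mixed type $u$ that equal $v$. Then
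$$S_v\ge D_v+\sum_um(u,v)N_u,\qquad \mathbb ES_v=r(v)\,\mathbb EN_v.\tag{6}$$
The variable $Z=\sum_v(S_v-\rho(v)N_v)^+$ has $\mathbb EZ\le C$ by the random walk bound.

For a two-link node $v$ of a mixed type $\tau$, let $w_\tau(v)$ be the product of $1/\rho$ along the path from $v$ to the root, including both ends. Let $b(\tau,v)$ be the sum of these weights over all occurrences of type $v$ in $\tau$. Put $U_v=\sum_{\tau\text{ mixed}}b(\tau,v)D_\tau$. By construction,
$$\rho(v)U_v=D_v\,\mathbf 1[v\text{ is mixed}]+\sum_um(u,v)U_u.\tag{7}$$
Compare (6) and (7) by induction from larger trees to smaller ones. Using $S_v\le\rho(v)N_v+Z$ gives $U_v\le N_v+C_1Z$ for a constant $C_1$. Using $\mathbb ES_v\le\rho(v)\mathbb EN_v$ gives $\mathbb EU_v\le\mathbb EN_v$. For a swap type $\sigma$, it follows that $r(\sigma)\mathbb EN_\sigma\ge\mathbb ED_\sigma+\rho(\sigma)\mathbb EU_\sigma$. Hence
$$r(\sigma)\,\mathbb E[N_\sigma-U_\sigma]\ge\mathbb ED_\sigma.\tag{8}$$

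*Step 2: allocate the couples.* For mixed $\tau$, put $D'_\tau=(D_\tau-C_2Z)^+$, where $C_2$ is $C_1$ divided by the smallest positive $b(\tau,\sigma)$. Then
$$\sum_\tau b(\tau,\sigma)D'_\tau\le\min(N_\sigma,U_\sigma).$$
Indeed, either the sum is zero, or one of its terms has been reduced by at least $C_1Z$.

We can therefore reserve $\lfloor w_\tau(v)D'_\tau\rfloor$ couples for each swap node $v$ of each mixed $\tau$. For each swap type $\sigma$ in the architecture, swap the unreserved couples and offer the results. There are at least $N_\sigma-U_\sigma$ of them, so by (8) this serves at least $\mathbb ED_\sigma$ on average.

*Step 3: purify the reserved couples on the links.* Fix a mixed $\tau$ with swap probability $q$, and one of its links $e$. Put $y=D'_\tau/q$. Let $w^+(v)$ be the weight of the parent of $v$, with $w^+=1$ at the root, so that $w^+(v)=\rho(v)w_\tau(v)$. Below, $\Delta$ denotes nonnegative random variables whose means are bounded independently of $\alpha$ and of the strategy.

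At a swap node $v$, the reserved couples supply at least $yw^+(v)/(1+\epsilon)-1$ pairs of type $v|e$. Proceed upward through the end-to-end step nodes. Suppose that each child of $v$ supplies at least $yw_\tau(v)/(1+\epsilon)-\Delta$ pairs. Attempt $v|e$ as often as these supplies allow, say $k$ times. By (5) and the random walk bound, there are at least $(1+\epsilon)^2r(v)k-\Delta$ successes. So $v$ supplies at least
$$y\rho(v)w_\tau(v)-\Delta=yw^+(v)-\Delta$$
pairs, which continues the induction.

At the root, both links hold at least $y-\Delta$ pairs. Swapping them produces at least $q\,\mathbb Ey-C\ge\mathbb ED_\tau-C'$ copies of $\tau^\flat$ on average.

*Step 4: conclude.* By Theorem 1, we have shown that $(\boldsymbol\lambda-C\boldsymbol1)^+\in\Lambda_1(\mathcal R^\flat)$ for every $\boldsymbol\lambda\in\Lambda_1(\mathcal R\cup\mathcal R^\flat)$. By Theorem 2, $\tfrac12\delta\alpha\boldsymbol1\in\Lambda_1(\mathcal R^\flat)$ for large $\alpha$. Mix these two points, with weight $\theta=2C/(\delta\alpha)$ on the second. The result dominates $(1-\theta)\boldsymbol\lambda$. Enlarging the constant covers small $\alpha$.

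*Tightness.* Take the second example of Section V, now with $p_1=1/2$, $p_2=1$ and $\alpha$ large. Let $\mathcal R$ consist of its SP recipe. A strategy for $\mathcal R^\flat$ makes at most $\lfloor a_1/2\rfloor$ attempts on link 1, so its rate is at most $qr\,\mathbb E\lfloor a_1/2\rfloor$.

Now, whenever $a_1\ge3$ is odd, run SP on three pairs from each link. Use PS on all other pairs. Link 2 has enough purified pairs except with exponentially small probability. The gain over the bound above tends to $\frac12(27r'/32-qr)>0.03$, while the total rate is at most $\alpha$. ∎

### D. Proof of Corollary 1

Let $c^{(l)}$ be the cost of $l$ rounds on one link, which increases with $l$. The SP recipe for users $i,j$ costs $c'/q_{ij}$ on each link, where $c'$ does not depend on $i,j$. We claim that PS needs $L'\le L$ rounds and that $c^{(L')}<c'$. For DEJMPS and pumping this follows from Lemma 2, with strictness coming from the first round.

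For BBPSSW, let $x=(4F-1)/3$. Swapping multiplies these parameters. A round succeeds with probability $(1+x^2)/2$ and maps $x$ to
$$\varphi(x)=\frac{2x(1+2x)}{3(1+x^2)}.$$
This map is increasing on $[0,1]$ and preserves $(1/3,1)$. On the latter interval,
$$\varphi(x)^2-\varphi(x^2)=\frac{2x^2(1-x)^2(2x^4+12x^3+9x^2+6x-1)}{9(1+x^2)^2(1+x^4)}\ge0.$$
By induction, the link parameter $x_l$ and the SP parameter $y_l$ after $l$ rounds satisfy $y_l\le x_l^2<x_l$. So $L$ rounds suffice for PS, and each round succeeds with strictly higher probability on a link. This proves the claim.

Let $B=\{\boldsymbol\lambda\ge0:\sum_j\lambda_{ij}/q_{ij}\le\alpha p_i\ \forall i\}$. The argument with $\Phi_e$ in Appendix B uses only success probabilities, and it gives $\Lambda^{SP}\subseteq B/c'$.

Under PS, the number of purified pairs on link $i$, divided by $\alpha$, converges in probability to $p_i/c^{(L')}$ by the law of large numbers. For $\boldsymbol\lambda\in(1-\epsilon)B/c^{(L')}$, schedule $\lceil\lambda_{ij}/((1-\epsilon/2)q_{ij})\rceil$ swaps for each user pair. This schedule is feasible with probability tending to one, uniformly in $\boldsymbol\lambda$. Hence $(1-\epsilon)B/c^{(L')}\subseteq\Lambda^{PS}$ for large $\alpha$. Choose $\epsilon<1-c^{(L')}/c'$. ∎

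### E. Proof of Theorem 4

Single-pair Clifford rotations permute $X,Y,Z$. Since (1) fails, we can choose coordinates $(x,z)$ on $V$ with $\mu(0,0)\mu(1,1)<\mu(1,0)\mu(0,1)$.

The *odds* of a bit are $\Pr[1]/\Pr[0]$, and its *bias* is $\Pr[0]-\Pr[1]$. Let $t\in(0,1)$ be the odds of $x$, and let $b_i$ be the bias of $z$ given $x=i$. Our choice of coordinates gives $0<b_0<b_1$. For a swap of two raw pairs, the odds of $x$ and the bias of $z$ given $x=0$ are
$$u=\frac{2t}{1+t^2}>t,\qquad \beta=\frac{b_0^2+t^2b_1^2}{1+t^2}>b_0^2.$$
Its fidelity is $(1+\beta)/(2(1+u))$. This exceeds $1/2$, so $\beta>u$.

*The step.* Take $n$ large and $m=\lceil(u\beta)^{-n/2}\rceil$. Then $\delta:=2mu^n\to0$ and $m\beta^n\to\infty$. The step has a primary input $(x_0,z_0)$ and $m$ blocks of $n$ inputs $(x_{kl},z_{kl})$, arranged as in Shor's code. Put $x_k=x_{k1}$ and $z_k=\sum_lz_{kl}$ for $1\le k\le m$, and $x_*=\sum_{k=1}^mx_k$. The checks are

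- (i) $x_{kl}=x_k$ for all $k,l$;
- (ii) $z_1=\dots=z_m$;
- (iii) $x_0=x_*$.

The output error is $(x_0,z_0+z_1)$. This is a valid step, since it is a composition of two-to-one bit checks and phase checks.

*A bound on $x_*$.* Call a law *positive* if all its Fourier coefficients are nonnegative. Raw and swapped pairs have positive laws. Positivity is preserved by products and linear images. It is also preserved by conditioning on a subspace, whose indicator is an average of characters.

Suppose that all inputs have positive laws and $x$-odds at most $u$. Given (i), the blocks are independent, $\Pr[x_k=1]\le u^n$, and $\Pr[z_k=0]\ge1/2$. Still given (i), it follows that
$$\Pr[x_k=1,\text{(ii)}]\le u^n\prod_{l\ne k}\Pr[z_l=0]\le2u^n\Pr[\text{(ii)}].$$
Hence
$$\Pr[x_*=1\mid\text{(i), (ii)}]\le\delta.\tag{9}$$

*SP.* Apply the step to swapped raw pairs. Given (i), each $z_k$ has bias at least $\eta=(\beta^n-u^n)/(1+u^n)$, and $m\eta\to\infty$. Given (ii) as well, the odds of $z_1$ are at most $((1-\eta)/(1+\eta))^m\to0$. Together with (9), this shows that the output fidelity tends to $\Pr[z_0=0\mid x_0=0]=(1+\beta)/2$.

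*PS.* Assume $\delta\le1/2$. We claim that every single-link recipe has a positive law, $x$-odds at most $t$, and $z$-bias given $x=0$ of absolute value at most $b_0$. We also claim that $\Pr[x=1]\le\delta$ unless the recipe is a raw pair.

Raw pairs satisfy the claim. If the inputs of the step satisfy it, the output law is positive. The output $x$-odds are the product of the odds of $x_0$ and $x_*$, so by (9) they are at most $t\delta/(1-\delta)$. Given (i), (ii) and $x_0=x_*=0$, the bits $z_0$ and $z_1$ are independent. Adding $z_1$ therefore cannot increase the absolute bias of $z_0$. This proves the claim.

Consequently, a PS recipe that purifies at least one link has fidelity at most $(1+b_0^2)/2+\delta$. The only other PS recipe has fidelity $(1+\beta)/(2(1+u))$. Choose a threshold strictly between
$$\max\Big\{\frac{1+b_0^2}2,\ \frac{1+\beta}{2(1+u)}\Big\}\quad\text{and}\quad\frac{1+\beta}2,$$
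and then take $n$ large. ∎
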